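# Positive Characteristic Functions Identify a Binary Exposure Effect in Functional Hybrid Factor Regression under Arbitrary Selection

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper asks whether the effect of an exposure on an image can be separated from hidden confounding factors when the effect, the loadings and the selection mechanism are all unrestricted. We use the additive model of Huang & Zhu (2022) with random factors. We assume that, given the other covariates, the total unobserved term is symmetric and has at each location a characteristic function without zeros. Centred Gaussian processes and their integrable mixtures qualify. The effect of a binary exposure is then identified with no orthogonality, sparsity, negative control or instrument. Without covariates, an exposure distribution with finite variance guarantees identification if and only if it lies on a lattice that misses its mean.

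For a binary exposure we construct a simultaneous confidence band that is valid in finite samples. Suppose that covariates are bounded, propensity scores stay away from zero and one, and the grid has polynomial size. For a Gaussian unobserved term with standard deviation $\sigma$, the worst-case width is $\{2\pi+o(1)\}\sigma(\log n)^{-1/2}$. The constant cannot be improved even if the covariance is known. If selection is unbalanced at a single location, the same band has width of order $(\log n/n)^{1/2}$ at every location. Under moment and relevance conditions we also obtain a root-$n$ estimator with a Gaussian process limit.

*Some key words:* Characteristic function; Hidden confounding; Imaging heterogeneity; Minimax constant; Simultaneous confidence band; Surrogate variable analysis.

## 1. INTRODUCTION

Large imaging cohorts, such as that of the Alzheimer's disease neuroimaging initiative, pool subjects who differ in many unrecorded ways. Some of these differences influence both the images and the exposure under study, for instance the diagnosis. Huang & Zhu (2022) described this situation by a functional hybrid factor regression model. Its central difficulty is that a group difference with the spatial pattern of a factor loading can be credited either to the exposure or to the factor. Those authors resolve the ambiguity by assuming that effects and loadings are orthogonal after centring. They single this out as their key assumption, and they leave open the treatment of random factors and of unobserved subgroups correlated with the factors.

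The literature offers two main ways of dealing with such confounding when no instrument is available. The first, surrogate variable analysis (Leek & Storey, 2007), restricts the effect through negative controls (Gagnon-Bartsch & Speed, 2012), sparsity (Wang et al., 2017) or orthogonality (Lee et al., 2017). Bing et al. (2022) show that the effect is not identified in their unrestricted model, and estimate its projection away from the loadings. Such restrictions are hard to defend when a disease and a confounder act on the same tissue.

The second way restricts the dependence between the exposure and the hidden variables. Examples are probit selection (Heckman, 1978), a Gaussian copula (Park & Gupta, 2012), a known monotone link in the related missing data problem (Miao et al., 2016), and a linear non-Gaussian system with an auxiliary covariate (Shuai et al., 2023). Cai et al. (2025) give general identifiability conditions in terms of classes of propensity scores and outcome distributions. In imaging studies, little is usually known about how the hidden factors affect the exposure.

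Our purpose is to show that, for a binary exposure, both kinds of restriction can be replaced by a condition on the population distribution of the unobserved term: symmetry with a zero-free characteristic function. Under that condition we obtain four results.

1. We characterize the exposure distributions that guarantee identification under every selection mechanism. If the condition also holds for linear combinations of locations, the spatial pattern of an unobserved binary subgroup is identified as well (Theorem 1).
2. We give a finite-sample simultaneous band that needs neither the number of factors nor their distribution (Theorem 2).
3. We prove matching lower bounds for log-concave distributions, with the exact constant in the normal and logistic cases (Theorem 3 and Corollary 1).
4. We show that confounding at one location, subject to a relevance condition, gives nearly parametric bands and root-$n$ estimation over the whole image (Theorems 4 and 5).

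Several ingredients have antecedents. Symmetric errors with positive characteristic functions are used by Delaigle & Hall (2016) and Nghiem et al. (2020), where the error is independent of the signal. That some simple distributions are not differences of two dependent standard normal variables was observed by Talagrand (1995) and Liu et al. (2022); see Song (2026). The parity obstruction of Liu et al. is the closest precursor of Theorem 1(i) that we know.

Conversely, every centred distribution is a sum of two symmetric variables (Rubin & Sellke, 1986) and a difference of two identically distributed ones (Whitmeyer, 2026). Symmetry alone therefore cannot guarantee identification. Theorem 1(ii) is a version of these representations with positive characteristic functions. Instruments built from higher moments appear in Lewbel (1997).

## 2. METHODS

### 2.1. *Model with random hidden factors*

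We observe $n$ independent copies of $(c,x,y)$. Here $x$ is a scalar exposure, $c\in\mathbb R^p$ contains an intercept and any other covariates, and $y=\{y(s):s\in\mathcal S\}$ is an image. Except in Theorem 5, $\mathcal S$ is a finite set of $N$ locations, with several features at one grid point counted separately. The model is

$$
y(s)=x\beta(s)+c^\top\alpha(s)+w(s),\qquad w(s)=z^\top\gamma(s)+\eta(s)+\epsilon(s),\tag{1}
$$

where $z$ holds the hidden factors, $\eta$ is individual variation and $\epsilon$ is measurement error. Only the total $w$ enters our assumptions. Write $\iota=\sqrt{-1}$ and $\mu(c)=E(x\mid c)$.

*Assumption 1.* Each $w(s)$ is integrable and, conditionally on $c$, almost surely:

(a) the processes $w$ and $-w$ have the same distribution;

(b) for each $s$, the function $\psi_s(t\mid c)=E\{e^{\iota tw(s)}\mid c\}$ has no real zero.

*Assumption 2.* The exposure takes values in $\{0,1\}$, and $\kappa\le\mu(c)\le1-\kappa$ for some $\kappa>0$.

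*Assumption 3.* The vector $c$ is bounded, $E(cc^\top)$ is nonsingular, and each $w(s)$ has finite variance.

By continuity, Assumption 1 makes $\psi_s$ strictly positive. The assumption holds if $w$ is integrable and is centred Gaussian given $c$ and an unrecorded protocol, with a covariance depending arbitrarily on both. It also holds for linear combinations of independent centred normal, logistic, Laplace or integrable Student variables. Nothing is assumed about the dependence of $x$ on $w$, and $x$ may even be a function of $w$.

The reason for identification is short. Let $x$ be binary, and subtract from $y(s)$ a wrong effect $x\{\beta(s)-h\}$. After centring, the residual is $r=w(s)+h\{x-\mu(c)\}$. At frequency $2\pi/h$ the exposure disappears, because $e^{2\pi\iota x}=1$. Whatever the selection mechanism,

$$
E(e^{2\pi\iota r/h}\mid c)=\psi_s(2\pi/h\mid c)\,e^{-2\pi\iota\mu(c)}.\tag{2}
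$$

When $0<\mu(c)<1$ this is not a positive number, so the wrong residual violates Assumption 1.

Below, $\mathbb P_n$ denotes the average over subjects, $\|v\|_n=(\mathbb P_nv^2)^{1/2}$ and $\|v\|_\infty=\max_i|v_i|$.

### 2.2. *Estimation procedure*

Fix an anchor location $s_0$ and an integer $k\ge2$. Put $\xi=(x,c^\top)^\top$, and define Hermite polynomials by $\sum_jH_j(u;v)t^j/j!=\exp(tu-t^2v/2)$.

**Step 1: pilot estimation at the anchor.** Estimate $\beta(s_0)$ by the midpoint of the interval in Section 2.4, computed with $\mathcal S=\{s_0\}$ and $\vartheta=1/n$. Use zero if there is no midpoint. Holding this value fixed, estimate $\alpha(s_0)$ and $E\{w(s_0)^2\}$ by least squares.

**Step 2: solving moment equations at the anchor.** For $\omega=(\theta^\top,v)^\top$, put $r=y(s_0)-\xi^\top\theta$ and

$$
m(\omega)=\{H_{k+1}(r;v)/(k+1),\ c^\top r,\ r^2-v\}^\top,\qquad \zeta(\omega)=\{H_k(r;v),\ c^\top\}^\top .
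$$

Let $\hat\omega$ be a root of $\mathbb P_nm(\omega)=0$ nearest to the pilot. For $k=2$, this step removes the skewness of the residual.

**Step 3: using the anchor residual as an instrument.** At every location, set

$$
\{\hat\beta(s),\hat\alpha(s)^\top\}^\top=\{\mathbb P_n\zeta(\hat\omega)\xi^\top\}^{-1}\,\mathbb P_n\zeta(\hat\omega)y(s).\tag{3}
$$

### 2.3. *Other issues in estimation*

*Number of factors.* The factors are never estimated. Their number may be infinite, and no eigenvalue gap between $z^\top\gamma$ and $\eta$ is needed.

*Smoothing.* A fixed linear combination of the $y(s)$, such as a kernel average, again satisfies (1). It may be added to $\mathcal S$, and used as the anchor, whenever Assumption 1(b) holds for it. This is so in all the examples of Section 2.1.

*Relevance.* Let $\tilde x$ be the residual from the population linear regression of $x$ on $c$. We call selection *unbalanced at $s_0$* if $E\{\tilde x\mid |w(s_0)|\}$ is not almost surely zero. Without covariates, this says that the probability of exposure is not constant given $|w(s_0)|$.

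### 2.4. *Inference procedure*

*Finite-sample simultaneous band.* Let $\mathcal A$ consist of all intersections of at most six sets of the form $\{i:c_i^\top a\ge0\}$. Because $c$ has an intercept and the sample is finite, thresholds and strict inequalities are included. For a level $\vartheta\in(0,1)$, put

$$
\lambda=\left[\frac2n\log\frac{8N^2(n+1)^{6p+4}}{\vartheta}\right]^{1/2}+\frac3n .
$$

A candidate $(b,a)$ for $(\beta,\alpha)$ has residuals $r(s)=y(s)-xb(s)-c^\top a(s)$. We accept it if

$$
\mathbb P_n1_A\cos\{tr(s)\}\ge-\lambda,\qquad |\mathbb P_n1_A\sin\{tr(s)\}|\le\lambda,\tag{4}
$$

$$
|\mathbb P_n1_A\cos\{tr(s)\}\,r(s')|\le\lambda\|r(s')\|_n\tag{5}
$$

for all $s,s'\in\mathcal S$, all $A\in\mathcal A$, and all $t\ge0$ with $t\|r(s)\|_\infty\le n^2$. The band $I(s)$ is the smallest closed interval containing $b(s)$ for all accepted candidates. Its length is written $|I(s)|$.

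*Resampling.* Let a dot denote differentiation in $\omega$, and evaluate $m$ and $\zeta$ at the true value. Put $M=E(\zeta\xi^\top)$ and

$$
\varphi(s)=(1,0,\ldots,0)M^{-1}\left[\zeta w(s)-E\{w(s)\dot\zeta\}(E\dot m)^{-1}m\right].\tag{6}
$$

Obtain $\hat\varphi_i(s)$ by substituting estimates, residuals and sample averages. As in Zhu et al. (2012), critical values for bands and global tests based on (3) are computed from $G^*(s)=n^{-1/2}\sum_i\tau_i\hat\varphi_i(s)$, with independent standard normal $\tau_i$.

## 3. THEORETICAL PROPERTIES

All proofs are in the Supplementary Material below.

*Identification.* Call an integrable distribution *off-centre* if it is carried by a lattice $u+\Delta\mathbb Z$, $\Delta>0$, that does not contain its mean. Every nondegenerate binary distribution is off-centre, as is every integer-valued distribution with a noninteger mean.

**Theorem 1.**

(i) *Suppose that Assumption 1 holds, $x$ is integrable, and the distribution of $x$ given $c$ is off-centre with positive probability. Then $\beta(s)$ is the only $b$ for which $y(s)-bx$, centred given $c$, almost surely has a positive conditional characteristic function. Hence $\beta$ is identified.*

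(ii) *Let $c=1$, let $F$ have finite variance and not be off-centre, and let $\gamma$ be any real function on $\mathcal S$. There are two models satisfying Assumption 1 with $x\sim F$, one with $\beta=0$ and one with $\beta=\gamma$, that have the same distribution of $(x,y)$ and the same distribution of $w$.*

(iii) *Suppose that $x$ is unobserved, Assumptions 1 and 2 hold, and Assumption 1(b) holds for every linear combination of the $w(s)$. Then the distribution of $(c,y)$ determines $\beta$ up to a nonzero scalar factor. In general it does not determine the factor.*

Part (ii) also limits the design. If the support of a vector exposure contains three noncollinear points, some linear combination has differences $1$ and $\sqrt2$ on them and so lies on no lattice. Identification under every selection mechanism therefore fails for three groups with unrelated effects.

*Coverage and width.* Write $\underline\psi_s(T\mid c)=\min_{0\le t\le T}\psi_s(t\mid c)$. Let $L\ge1$ be the smallest constant such that $\|c^\top a\|_\infty\le L\,\mathbb P_n|c^\top a|$ for all $a$. Without covariates, $L=1$.

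**Theorem 2.** *Under Assumptions 1 and 2, for every $n$ and $N$, the following hold together with probability at least $1-\vartheta$.*

(i) *$\beta(s)\in I(s)$ for all $s\in\mathcal S$.*

(ii) *If $800L\lambda\le\kappa$, then*

$$
|I(s)|\le\max\left\{\frac{2\pi(1+\delta)}{T},\ \frac{800L\lambda}{\kappa}\|w(s)\|_n\right\}\tag{7}
$$

*for all $s$, $0<\delta\le\kappa/2$ and $T>0$ such that $\underline\psi_s(T\mid c_i)\ge40\lambda/(\kappa\delta)$ for at least half of the subjects.*

Thus the width is governed by the frequency at which the characteristic function falls to the level of sampling noise.

*Optimality.* Let $f$ be a positive, even, log-concave density with positive characteristic function $\psi$, and fix the distribution of $c$. Let $\mathcal M_f$ be the set of models satisfying Assumptions 1 and 2 in which $(x,w)$ is independent of $c$, $\mathrm{pr}(x=1)=1/2$, and every $w(s)$ has density $f$. Define

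$$
\Psi(h)=\sum_{j\ge1}\psi(2\pi j/h),\qquad R_N(h)=\frac12\left[\frac{\exp\{32n\Psi(h)^2\}-1}{N}\right]^{1/2}.
$$

**Theorem 3.** *Let $h>0$ satisfy $\Psi(h)\le1/4$.*

(i) *Any band with simultaneous coverage at least $1-\vartheta$ on $\mathcal M_f$ has, under some member of $\mathcal M_f$, maximal width at least $h$ with probability at least $1-2\vartheta-R_N(h)$.*

(ii) *Let $\Sigma$ be a known covariance with $\Sigma(s_0,s_0)>0$, and let $f$ be the centred normal density with that variance. Consider the models in which $(x,w)$ is independent of $c$, $w\sim N(0,\Sigma)$, and $x$ is Bernoulli$(1/2)$ and depends on $w$ through one factor. Any interval for $\beta(s_0)$ with coverage at least $1-\vartheta$ on these models has, under one of them, length at least $h$ with probability at least $1-2\vartheta-R_1(h)$.*

**Corollary 1.** *Let Assumption 3 hold, fix $\vartheta<1/2$, and let $\log N=O(\log n)$.*

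(i) *Suppose that $-\log\psi(t)\sim at^\nu$ as $t\to\infty$, with $a,\nu>0$. Put $h_n=2\pi(2a/\log n)^{1/\nu}$ and fix $\delta\in(0,1)$. Uniformly over $\mathcal M_f$,*

$$
\mathrm{pr}\{\max_s|I(s)|\le(1+\delta)h_n\}\ge1-\vartheta-o(1).
$$

*Every band valid on $\mathcal M_f$ has, under some member, maximal width at least $(1-\delta)h_n$ with probability at least $1-2\vartheta-o(1)$.*

(ii) *Suppose that $\psi(t)\asymp t^{-\nu}$ with $\nu>1$, and that $\log N\asymp\log n$. The same statements hold with $h_n=(\log n/n)^{1/(2\nu)}$ and with $1\pm\delta$ replaced by suitable positive constants.*

The lower bounds allow the band to know $f$, which $I$ does not use. In case (i), ignorance of $f$ costs nothing even in the leading constant.

*Parametric rates.* The worst-case rates are slow, but one informative location improves the rate everywhere.

**Theorem 4.** *Let Assumptions 1–3 hold and let $\lambda\to0$. Suppose that the distribution of $\{c,x,w(s_0)\}$ is fixed and that selection is unbalanced at $s_0$. There is a constant $C$, depending only on that distribution, such that with probability at least $1-\vartheta-o(1)$,*

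$$
|I(s)|\le C\lambda\|w(s)\|_n\quad\text{for all }s\in\mathcal S .
$$

The band is not told which location is $s_0$, and the rest of the model may change with $n$.

In the last theorem the model is fixed, and $\mathcal S$ may be any compact subset of a Euclidean space.

*Assumption 4.* For some $a>0$ and some random $B$ with $E(B^{2k+2})<\infty$, we have $|w(s)|\le B$ and $|w(s)-w(s')|\le B\|s-s'\|^a$ for all $s,s'$.

On a finite grid this is only a moment condition, so it allows measurement error.

**Theorem 5.** *Let Assumptions 1–4 hold. Suppose either that $k$ is even, or that $w$ is a Gaussian process independent of $c$.*

(i) *If*

$$
E\left[\tilde x\,H_k\{w(s_0);Ew(s_0)^2\}\right]\ne0,\tag{8}
$$

*then $n^{1/2}(\hat\beta-\beta)$ converges weakly, in the supremum norm, to a centred Gaussian process with covariance $E\{\varphi(s)\varphi(s')\}$. Given the data, $G^*$ converges weakly to the same limit, in probability.*

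(ii) *In the Gaussian case, (8) holds for some $k\ge2$ if and only if $x$ and $w(s_0)$ are dependent. If $x$ and the process $w$ are dependent, then (8) holds for some $k$ and some anchor that is a finite linear combination of locations.*

In the Gaussian model, therefore, either there is no hidden confounding and least squares applies, or the image itself contains an instrument.

## 4. EXAMPLES

*Threshold selection.* Let $c=1$ and $x=1(u>u_0)$, where $u$ is a standard normal liability, jointly Gaussian with $w$. Put $\varrho=\mathrm{cov}\{u,w(s_0)\}$ and $v=Ew(s_0)^2$. Since $E[H_k\{w(s_0);v\}\mid u]=\varrho^kH_k(u;1)$, the left side of (8) equals

$$
\varrho^kH_{k-1}(u_0;1)(2\pi)^{-1/2}e^{-u_0^2/2}.
$$

If $\varrho\ne0$ and the prevalence is not $1/2$, selection is unbalanced and $k=2$ works. At prevalence $1/2$, $k=3$ works. The effect may be proportional to a loading, in which case projecting out the loadings would erase it.

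*Worst-case widths.* Table 1 evaluates Corollary 1 for three distributions.

Table 1: *Optimal worst-case width of a simultaneous band*

| Distribution of $w(s)$ | $\psi(t)$ | Width |
|---|---|---|
| Normal, variance $\sigma^2$ | $\exp(-\sigma^2t^2/2)$ | $\sim2\pi\sigma(\log n)^{-1/2}$ |
| Logistic, scale $\sigma$ | $\pi\sigma t/\sinh(\pi\sigma t)$ | $\sim4\pi^2\sigma/\log n$ |
| Laplace, scale $\sigma$ | $(1+\sigma^2t^2)^{-1}$ | $\asymp\sigma(\log n/n)^{1/4}$ |

*Zeros cannot be allowed.* Let $U$ and $V$ be independent and uniform on $(-1/2,1/2)$, and let $x=1(U>0)$. Then $U+V$ and $U+V-(x-1/2)$ have the same triangular distribution, whose characteristic function is nonnegative. Effects $0$ and $1$ are indistinguishable.

## 5. DISCUSSION

The price of our results is Assumption 1, together with an effect that is the same for all subjects. Assumption 1 neither implies nor follows from the orthogonality condition of Huang & Zhu (2022). It concerns the sampled population before it is divided by exposure, so it suits factors that cause the exposure. It can fail under case-control sampling or with skewed or discrete hidden factors. If the exposure instead shifts a normal factor, as in Wang et al. (2017), our procedure counts that shift as part of $\beta$. An empty band is evidence against the model, but the data cannot confirm Assumption 1.

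Small violations lead to partial identification. Take $c=1$ and binary $x$ with mean $\mu$. Suppose that two representations have centred unobserved terms within total variation distance $e$ of distributions with positive characteristic functions, one of which is $\psi$. The identity behind (2) shows that the difference $h\ne0$ between their effects satisfies $\psi(2\pi/h)\sin(\pi\mu)\le4e$.

The band is mainly of theoretical interest. Its finite-sample constants are conservative, and we give neither an efficient algorithm for it nor a numerical study. The leading term of the Gaussian worst-case width is about $2.4\sigma$ at $n=1000$. Useful precision must therefore come from conditions such as those of Theorems 4 and 5, whose conclusions are not uniform as relevance vanishes. A data-driven choice of anchor and effects that vary between subjects remain to be studied.

## SUPPLEMENTARY MATERIAL

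### S1. *Proof of Theorem 1*

(i) The value $b=\beta(s)$ has the stated property. Let $h=\beta(s)-b\ne0$, so that the centred residual is $r=w(s)+h\{x-\mu(c)\}$. Fix $c$ for which $x\in u+\Delta\mathbb Z$ and $\mu(c)\notin u+\Delta\mathbb Z$. At $t=2\pi/(h\Delta)$,

$$
E(e^{\iota tr}\mid c)=\psi_s(t\mid c)\exp[2\pi\iota\{u-\mu(c)\}/\Delta],
$$

which is not positive.

(ii) Put $x^\circ=x-Ex$. It suffices to couple $x^\circ$ with an integrable $z$ such that $z$ and $z+x^\circ$ have the same positive characteristic function. Indeed, the two representations are then

$$
y=(z+x^\circ)\gamma=x\gamma-(Ex)\gamma+z\gamma .
$$

The case $x^\circ=0$ is trivial, so we exclude it.

We use the classical Skorokhod decomposition into two-point distributions. Let $F_\pm$ be the restrictions to $(0,\infty)$ of the distributions of $\pm x^\circ$. Both have first moment $m_0=E|x^\circ|/2$. Let $(R_-,R_+)$ equal $(0,0)$ with probability $\mathrm{pr}(x^\circ=0)$, and give it the measure $m_0^{-1}(a+b)F_-(da)F_+(db)$ on $(0,\infty)^2$. The sum $R=R_-+R_+$ is integrable because $F$ has finite variance.

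If $R=0$, set $U=x^\circ=0$. Otherwise draw $U$ as follows.

- If $F$ lies on no lattice, take $U$ uniform on $[0,R)$.
- If $F$ lies on a lattice, let $\Delta$ be its maximal span. Since $F$ is not off-centre, $x^\circ$ lies on $\Delta\mathbb Z$. Take $U$ uniform on $\{0,\Delta,\ldots,R-\Delta\}$.

Set $x^\circ=R_+$ if $U<R_-$, and $x^\circ=-R_-$ otherwise. These events have conditional probabilities $R_-/R$ and $R_+/R$, so $x^\circ$ has the required distribution. Also $U+x^\circ$ is a cyclic shift of $U$ and has the same conditional distribution.

Let $U^*$ be a conditionally independent copy of $U$, and put $z=U-U^*$. Then $z+x^\circ$ and $z$ have the same distribution, and

$$
Ee^{\iota tz}=E\,|E(e^{\iota tU}\mid R_-,R_+)|^2\ge0 .
$$

Suppose this vanishes at $t$. Then $t\ne0$, $R>0$ and $e^{\iota tR}=1$ almost surely, and in the lattice case $e^{\iota t\Delta}\ne1$. Thus $e^{\iota tb}=e^{-\iota ta}$ for $F_-\otimes F_+$-almost all $(a,b)$, and $e^{\iota tx^\circ}$ is almost surely constant. This is impossible in the nonlattice case. In the lattice case, maximality of the span forces $e^{\iota t\Delta}=1$, again a contradiction.

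(iii) Let $\ell$ be a linear functional on $\mathbb R^{\mathcal S}$. By (i) with $b=0$, the conditionally centred $\ell(y)$ has a positive conditional characteristic function if and only if $\ell(\beta)=0$. The functionals that annihilate $\beta$ are therefore identified, and they determine $\beta$ up to a nonzero factor.

For the last claim, take independent Bernoulli$(1/2)$ variables $x$ and $x'$, and put $x^\circ=(x-1/2)-\sqrt2(x'-1/2)$. This variable lies on no lattice and determines $(x,x')$. With $z$ from (ii),

$$
\{z+(x-1/2)\}\gamma=\{(z+x^\circ)+\sqrt2(x'-1/2)\}\gamma .
$$

The same image thus has subgroup effects $\gamma$ and $\sqrt2\gamma$. ∎

### S2. *Two lemmas*

**Lemma 1.** *Under Assumptions 1 and 2, there is an event $\mathcal E$ of probability at least $1-\vartheta$ on which $(\beta,\alpha)$ is accepted and*

$$
\mathbb P_n1_A\cos\{tw(s)\}\ge\mathbb P_n1_A\underline\psi_s(t\mid c)-\lambda,\qquad|\mathbb P_n1_A\{x-\mu(c)\}|\le\lambda\tag{9}
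$$

*for all $s$, all $A\in\mathcal A$ and all $t\ge0$ with $t\|w(s)\|_\infty\le n^2$.*

*Proof.* Condition on $c_1,\ldots,c_n$ and put $\lambda_0=\lambda-3/n$. Sauer's lemma gives $|\mathcal A|\le(n+1)^{6p}$. For $1\le j\le n$ and $l=0,\ldots,n^3$, define $t'=l/\{n|w_j(s)|\}$, with $t'=0$ if $w_j(s)=0$. For each $s,s',j,l,A$, consider the four inequalities

$$
\Big|\sum_{i\in A\setminus\{j\}}[\cos\{t'w_i(s)\}-\psi_s(t'\mid c_i)]\Big|\le n\lambda_0,\qquad\Big|\sum_{i\in A\setminus\{j\}}\sin\{t'w_i(s)\}\Big|\le n\lambda_0,
$$

$$
|\mathbb P_n1_A\cos\{t'w(s)\}w(s')|\le\lambda_0\|w(s')\|_n,\qquad|\mathbb P_n1_A(x-\mu)|\le\lambda_0 .
$$

By Hoeffding's inequality, each fails with probability at most $2\exp(-n\lambda_0^2/2)$. For the first two, condition also on $w_j$. For the third, multiply the $w_i$ by independent random signs and condition on the original $w_i$. The signs preserve the joint distribution by Assumption 1(a), and they leave $t'$, the cosines and the norm unchanged. There are at most $4N^2(n+1)^{6p+4}$ inequalities, so all hold with probability at least $1-\vartheta$.

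Given a permitted $t$, let $j$ maximize $|w_j(s)|$ and take $l=\lfloor nt|w_j(s)|\rfloor$. Then $t'\le t$ and $(t-t')\|w(s)\|_\infty\le1/n$. Restoring subject $j$ costs at most $2/n$. Replacing $t'$ by $t$ costs at most $1/n$, or $\|w(s')\|_n/n$ in the third inequality. Finally, $\psi_s(t'\mid c)\ge\underline\psi_s(t\mid c)>0$. This proves (4), (5) and (9). ∎

For a candidate and a fixed location, write

$$
h=\beta(s)-b(s),\qquad d=c^\top\{a(s)-\alpha(s)\},\qquad K=\|w(s)\|_n+|h|,
$$

so that $r=w+hx-d$. Let $\check x$ be the sample least squares residual of $x$ on $c$.

**Lemma 2.** *On $\mathcal E$, if $4L\lambda\le1$, every accepted candidate satisfies*

$$
\|r\|_n\le5LK,\qquad\max_{A\in\mathcal A}|\mathbb P_n1_A(d-h\mu)|\le6L\lambda K,\qquad\|r-w-h\check x\|_n\le12L^2\lambda K .
$$

*Proof.* We have $d-h\mu=w-r+h(x-\mu)$ and $\|r\|_n\le K+\|d\|_\infty$. By (5) at $t=0$ and (9),

$$
|\mathbb P_n1_A(d-h\mu)|\le\lambda(2K+\|d\|_\infty).
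$$

Taking $A=\{d\ge0\}$ and its complement gives

$$
\|d\|_\infty\le L\,\mathbb P_n|d|\le L|h|+2L\lambda(2K+\|d\|_\infty).
$$

Hence $\|d\|_\infty\le4LK$, and the first two bounds follow.

Put $v=r-w$, so that $|\mathbb P_n1_Av|\le6L\lambda K$ for all $A\in\mathcal A$. The least squares projection of $v$ on $c$ is $e=v-h\check x$. Writing $e=\int_0^{\|e\|_\infty}(1_{e>u}-1_{e<-u})\,du$, we obtain

$$
\|e\|_n^2=\mathbb P_nev\le12L\lambda K\|e\|_\infty\le12L^2\lambda K\|e\|_n .\qquad∎
$$

### S3. *Proof of Theorem 2*

Work on $\mathcal E$, where (i) holds. Suppose that (7) fails at some $s$, which we suppress. Since the truth is accepted, there are two accepted candidates with $h_1\le0\le h_2$ such that $D=h_2-h_1$ exceeds the right side of (7). In particular,

$$
L\lambda K_j\le L\lambda(\|w\|_n+D)\le\kappa D/400\qquad(j=1,2).\tag{10}
$$

*Step 1: controlling the offsets.* Put $o_j=d_j-h_j/2$, which is linear in $c$. Then $r_j+o_j=w+h_j(x-1/2)$. Consider the four sets

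$$
\{\pm o_j>|h_j|(1/2-\kappa)+\kappa D/4\}\qquad(j=1,2).
$$

On each of them $\pm(d_j-h_j\mu)>\kappa D/4$, because $|\mu-1/2|\le1/2-\kappa$. By Lemma 2 and (10), each contains a fraction at most $24/400$ of the subjects. The complement $A$ of their union is an intersection of four half-spaces and contains at least $3n/4$ subjects. On $A$,

$$
|o_1|+|o_2|\le D(1-\kappa)/2.\tag{11}
$$

*Step 2: a trigonometric identity.* There exist $0<t\le2\pi(1+\delta)/D$ and $g_0,g_1,g_2\in[0,1]$, with $g_0\ge2\delta$, such that

$$
g_0+g_1e^{\iota th_1(x-1/2)}+g_2e^{\iota th_2(x-1/2)}=0\qquad(x=0,1).\tag{12}
$$

If some $|h_j|\ge D/(1+\delta)$, take $t=2\pi/|h_j|$, $g_0=g_j=1$, and the remaining weight zero. Otherwise take $t=2\pi(1+\delta)/D$. The angles $\theta_j=t|h_j|/2$ then lie in $[0,\pi)$ and sum to $\pi(1+\delta)$. Since

$$
e^{\mp\iota\theta_1}\sin\theta_2+e^{\pm\iota\theta_2}\sin\theta_1=\sin(\theta_1+\theta_2)=-\sin(\pi\delta),
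$$

we may take $g_0=\sin(\pi\delta)$, $g_1=\sin\theta_2$ and $g_2=\sin\theta_1$.

In both cases $t<T$ and $t\le8/D$. Put $r_0=w$. Lemma 2, (10) and $\lambda\ge n^{-1/2}$ give $t\|r_j\|_\infty\le tn^{1/2}\|r_j\|_n\le n$ for $j=0,1,2$. Hence (4) and (9) apply at this $t$.

Multiply (12) by $\exp[\iota t\{w-(o_1+o_2)/2\}]$ and take real parts. For every subject,

$$
\sum_{j=0}^2g_j\cos(tr_j+\phi_j)=0,\qquad\phi_0=-\frac{t(o_1+o_2)}2,\quad\phi_1=-\phi_2=\frac{t(o_1-o_2)}2.\tag{13}
$$

*Step 3: positivity.* By (11), on $A$ we have

$$
|\phi_j|\le\frac\pi2(1+\delta)(1-\kappa)\le\frac\pi2\left(1-\frac\kappa2\right),
$$

and so $\cos\phi_j\ge\kappa/2$. Moreover,

$$
1_A\cos\phi_j=\int_0^11_{A\cap\{|\phi_j|<\arccos u\}}\,du,
$$

$$
1_A\sin\phi_j=\int_0^1\left(1_{A\cap\{\phi_j>\arcsin u\}}-1_{A\cap\{\phi_j<-\arcsin u\}}\right)du .
$$

All these sets belong to $\mathcal A$, since $\phi_j$ is linear in $c$. Expanding the cosine of a sum and using (4) gives $\mathbb P_n1_A\cos(tr_j+\phi_j)\ge-3\lambda$ for $j=1,2$.

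At least $n/4$ subjects in $A$ have $\underline\psi_s(t\mid c_i)\ge40\lambda/(\kappa\delta)$. Thus (4) and (9) give

$$
\mathbb P_n1_A\cos(tr_0+\phi_0)\ge\frac14\cdot\frac\kappa2\cdot\frac{40\lambda}{\kappa\delta}-3\lambda=\frac{5\lambda}\delta-3\lambda .
$$

Applying $\mathbb P_n1_A$ to (13) now yields $0\ge10\lambda-9\lambda$, a contradiction. ∎

We record two consequences of Assumption 3. First, for $d=c^\top a\ne0$ we have $\|d\|_\infty/\mathbb P_n|d|\le\|d\|_\infty^2/\|d\|_n^2$. Hence $L$ is bounded by a constant with probability tending to one.

Second, $\underline\psi_{s_0}(T\mid c)>0$ almost surely for each fixed $T$. If the distribution at $s_0$ is fixed and $\lambda\to0$, then (7) applies to any fixed $T$, with $\delta=\kappa/2$, with probability tending to one. Therefore

$$
\mathrm{pr}\{\mathcal E,\ |I(s_0)|>e\}\to0\quad\text{for every }e>0.\tag{14}
$$

### S4. *Proofs of Theorem 3 and Corollary 1*

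*Step 1: a nearby density with a uniform convolution factor.* Define

$$
\Pi(v)=h\sum_{j\in\mathbb Z}f(v+jh),\qquad\tilde f=f/\Pi .
$$

The density $f$ is continuous with exponentially bounded tails, so $\Pi$ is continuous, positive and $h$-periodic. Its Fourier coefficients are $\psi(2\pi j/h)$, whence

$$
|\Pi-1|\le2\Psi(h)\le1/2.\tag{15}
$$

Put $f_\pm(v)=\sum_{j\ge0}f\{v\pm(j+1/2)h\}$ and $G=f_-/(f_-+f_+)$. For $v<v'$ and $a<b$, log-concavity gives

$$
f(v'+a)f(v+b)\ge f(v+a)f(v'+b).
$$

Summing over the negative offsets $a$ and the positive offsets $b$ gives $f_-(v')f_+(v)\ge f_-(v)f_+(v')$. Thus $G$ is nondecreasing. It is continuous, satisfies $G(-v)=1-G(v)$, and tends to zero at $-\infty$ because its denominator is at least $1/(2h)$. So $G$ is a symmetric distribution function.

By periodicity, $G(v)=h\sum_{j\ge0}\tilde f\{v-(j+1/2)h\}$, and therefore

$$
G(v+h/2)-G(v-h/2)=h\tilde f(v).
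$$

Hence $\tilde f$ is the density of $V+U$, where $V\sim G$ and $U$ is independent and uniform on $(-h/2,h/2)$.

*Step 2: two hypotheses.* Put $x=1(U>0)$ and $Y=V+U$, and let $Q$ be the distribution of $(x,Y)$. The variable $U-h(x-1/2)$ is again uniform. Thus both $Y$ and $Y'=Y-h(x-1/2)$ have density $\tilde f$ under $Q$. Define

$$
dP_0=\Pi(Y)\,dQ,\qquad dP_1=\Pi(Y')\,dQ .
$$

These are probability measures. Under $P_0$ the variable $Y$ has density $f$, and under $P_1$ the variable $Y'$ has density $f$. Since $\Pi$ is even, both measures are invariant under $(x,Y)\mapsto(1-x,-Y)$. In particular, $x$ is Bernoulli$(1/2)$ under both. By (15),

$$
\chi^2(P_1,P_0)=E_Q\frac{\{\Pi(Y')-\Pi(Y)\}^2}{\Pi(Y)}\le32\Psi(h)^2.\tag{16}
$$

*Step 3: proof of (i).* Draw $x$ from Bernoulli$(1/2)$ and, given $x$, draw the $y(s)$ independently. In the null model every location uses the conditional distribution from $P_0$, and $\beta=\alpha=0$. In model $s$, location $s$ uses $P_1$ instead, with effect $h$ and intercept $-h/2$ there. The invariance above sends $w$ to $-w$, so all these models belong to $\mathcal M_f$.

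Let $\Lambda_s$ be the likelihood ratio of model $s$ to the null model for the whole sample. Under the null model and given $x_1,\ldots,x_n$, the $\Lambda_s$ are independent with mean one. By (16),

$$
E\Big(N^{-1}\sum_s\Lambda_s-1\Big)^2\le4R_N(h)^2 .
$$

The uniform mixture of the $N$ models is therefore within total variation distance $R_N(h)$ of the null model.

Under the mixture, a valid band contains $h$ somewhere with probability at least $1-\vartheta$. Under the null model, it contains zero everywhere with probability at least $1-\vartheta$. Both events occur under the null model with probability at least $1-2\vartheta-R_N(h)$.

*Step 4: proof of (ii).* Put $\gamma(s)=\Sigma(s,s_0)/\Sigma(s_0,s_0)$. Let $\eta$ be an independent centred Gaussian vector with covariance $\Sigma-\Sigma(s_0,s_0)\gamma\gamma^\top$, and set $y=Y\gamma+\eta$. Under $P_0$ and $P_1$ the effects are $0$ and $h\gamma$, and in both cases $w\sim N(0,\Sigma)$. The likelihood ratio is unchanged and $\gamma(s_0)=1$, so Step 3 applies with one alternative. ∎

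*Proof of Corollary 1.* The exponential tails of $f$ give $\max_s\|w(s)\|_n=O_p(\log n)$ uniformly over $\mathcal M_f$. The second term in (7) is thus $n^{-1/2+o(1)}$, which is negligible in both cases.

In case (i), use (7) with slack $1/\log n$ in place of $\delta$. The required level of $\underline\psi$ is $n^{-1/2+o(1)}$, so we may take $T\sim\{\log n/(2a)\}^{1/\nu}$. For the lower bound take $h=(1-\delta)h_n$. For some $e>0$ and all large $n$,

$$
\Psi(h)\le\sum_{j\ge1}n^{-(1/2+e)j^\nu}=o(n^{-1/2}).
$$

Hence $R_N(h)\le R_1(h)\to0$. By Theorem 3(ii), the Gaussian lower bound also holds when $\Sigma$ is known.

In case (ii), use (7) with slack $\kappa/2$ and $T\asymp\lambda^{-1/\nu}$. For the lower bound, $\Psi(h)=O(h^\nu)$. Taking $h$ to be a small multiple of $h_n$ gives $32n\Psi(h)^2\le(\log N)/2$, so $R_N(h)\to0$. ∎

### S5. *Proof of Theorem 4*

By uniqueness of Fourier transforms, unbalanced selection provides $\tau>0$ such that $\rho=|E(\tilde xg)|>0$, where $g=\cos\{\tau w(s_0)\}$. Work on $\mathcal E$. Outside an event of probability $o(1)$, the quantities $L$ and $\|w(s_0)\|_n$ are bounded by constants and $|\mathbb P_n\check xg|\ge\rho/2$. By (14), we may also assume that $|I(s_0)|\le\rho/(4\tau)$. Below, $C$ denotes constants depending only on the distribution at $s_0$.

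Take an accepted candidate, with error $h_0$ at $s_0$. For large $n$, Lemma 2 shows that the frequency $\tau$ is permitted at $s_0$ for both the candidate and the truth. It also gives

$$
v=r(s_0)-w(s_0)=h_0\check x+e,\qquad\|e\|_n\le C\lambda .
$$

By (4), Taylor's theorem and $\|\check x\|_n\le1$,

$$
2\lambda\ge|\mathbb P_n\sin\{\tau r(s_0)\}-\mathbb P_n\sin\{\tau w(s_0)\}|\ge\frac{\tau\rho|h_0|}2-\tau\|e\|_n-\tau^2(h_0^2+\|e\|_n^2).
$$

Since $\tau|h_0|\le\rho/4$, it follows that $|h_0|\le C\lambda$ and $\|v\|_n\le C\lambda$.

Now take any location $s$, with error $h$ and $K=\|w(s)\|_n+|h|$. By (5), the Cauchy–Schwarz inequality and Lemma 2,

$$
|\mathbb P_ng\,r(s)|\le(\lambda+\tau\|v\|_n)\|r(s)\|_n\le C\lambda K,\qquad|\mathbb P_ng\,w(s)|\le\lambda K .
$$

The last bound of Lemma 2 then gives $\rho|h|/2\le C\lambda K$. As $\lambda\to0$, we conclude that $|h|\le C\lambda\|w(s)\|_n$. ∎

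### S6. *Proof of Theorem 5*

(i) Let $\omega_0$ be the true value, and abbreviate $H_j\{w(s_0);Ew(s_0)^2\}$ to $H_j$. We have $E\{cw(s)\}=0$ and

$$
EH_{k+1}=EH_{k-1}=E\{H_kw(s)\}=0 .
$$

For even $k$ these identities follow from Assumption 1(a). In the Gaussian case they follow from the orthogonality of Hermite polynomials, since $w(s)$ is a multiple of $w(s_0)$ plus an independent centred variable. Thus $Em=0$ and $E\{\zeta w(s)\}=0$.

The derivatives are $\partial_uH_{k+1}=(k+1)H_k$ and $\partial_vH_{k+1}=-k(k+1)H_{k-1}/2$. Hence $E\dot m$ is block triangular, with diagonal blocks $-M$ and $-1$. Taking a Schur complement,

$$
\det M=\det\{E(cc^\top)\}\,E(\tilde xH_k)\ne0 .
$$

The map $\mathbb P_nm$ is a polynomial whose coefficients converge to those of $Em$. By the inverse function theorem, with probability tending to one it has a root that converges to $\omega_0$. The pilot is consistent by Theorem 2(i) and (14) with $\vartheta=1/n$. The root nearest to the pilot is therefore consistent too, and Taylor expansion gives

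$$
n^{1/2}(\hat\omega-\omega_0)=-(E\dot m)^{-1}n^{1/2}\mathbb P_nm+o_p(1).\tag{17}
$$

Expand $\zeta(\omega)$ as a polynomial in $\omega-\omega_0$. Each coefficient $g$ is a polynomial in $\{\xi,w(s_0)\}$ of degree at most $k$ in $w(s_0)$. By Assumption 4, $gw(s)$ is Hölder continuous in $s$, with a square-integrable envelope and Hölder constant. The class $\{gw(s):s\in\mathcal S\}$ therefore has polynomial bracketing numbers and is Donsker (van der Vaart & Wellner, 1996, Theorems 2.7.11 and 2.5.6). Uniformly in $s$,

$$
n^{1/2}\mathbb P_n\zeta(\hat\omega)w(s)=n^{1/2}\mathbb P_n\zeta w(s)+E\{w(s)\dot\zeta\}\,n^{1/2}(\hat\omega-\omega_0)+o_p(1).
$$

Also $\mathbb P_n\zeta(\hat\omega)\xi^\top\to M$ in probability. Combining these facts with (3) and (17) gives

$$
n^{1/2}\{\hat\beta(s)-\beta(s)\}=n^{1/2}\mathbb P_n\varphi(s)+o_p(1)
$$

uniformly in $s$, which proves the weak convergence.

Both $\hat\varphi_i(s)$ and $\varphi_i(s)$ are linear combinations of the same finitely many terms. Each term is either of the form $g_iw_i(s)$ or a square-integrable polynomial in $\{\xi_i,w_i(s_0)\}$. The coefficients of the two combinations differ by $o_p(1)$ uniformly in $s$, and the multiplier process of each term is uniformly $O_p(1)$. Hence $G^*(s)=n^{-1/2}\sum_i\tau_i\varphi_i(s)+o_p(1)$ uniformly. For a centred Donsker class, the Gaussian multiplier process converges conditionally, in probability, to the limit of the empirical process (van der Vaart & Wellner, 1996, Theorem 2.9.6). This completes (i).

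(ii) Since $w$ is independent of $c$, we have $E(\tilde xH_k)=E(xH_k)$. This vanishes if $x$ and $w(s_0)$ are independent. Conversely, suppose that it vanishes for all $k\ge2$. By completeness of the Hermite polynomials, $E\{x\mid w(s_0)\}$ is an affine function of $w(s_0)$. Being bounded, it is constant, so the binary variable $x$ is independent of $w(s_0)$.

Finally, suppose that $x$ is independent of every finite linear combination of the $w(s)$. By the Cramér–Wold theorem, $w$ has the same distribution given $x=0$ as given $x=1$, so $x$ is independent of $w$. ∎
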